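# Dimension, Compactness and Betti Numbers of Metric Spaces with Semi-Concave Squared Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complete geodesic spaces of finite Hausdorff dimension whose squared distance is K-semi-concave. With no further curvature or angle assumption, the dimension is an integer $n$, the space is doubling, it embeds bi-Lipschitzly into a Euclidean space, and it is a Lipschitz $n$-manifold outside a closed set of locally finite $(n-1)$-measure. All constants depend only on $n$ and K. If moreover geodesics are locally unique, or the local angle condition holds, then the total Betti number is bounded in terms of $n$ and K. This extends Gromov's theorem to a class containing Finsler manifolds. Under the local angle condition we also obtain a linear diffusion semigroup with Gaussian bounds, without assuming a Ricci bound.

Throughout, $(X,\mathsf d)$ is a complete metric space. We write $|xy|=\mathsf d_x(y)=\mathsf d(x,y)$. Balls $B(x,r)$ are open, and geodesics are minimizing and have constant speed.

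**Definition 1 (Semi-concave spaces)** *Let $\mathsf K\ge1$. A geodesic $\mathsf x:[0,1]\to X$ is* admissible *if*

$$t\mapsto \mathsf d^2(\mathsf x_t,y)-\mathsf K\,t^2\,\mathsf d^2(\mathsf x_0,\mathsf x_1)\quad\text{is concave for every }y\in X. \tag{1}$$

*The space is* weakly K-SC *if any two points are joined by an admissible geodesic. It is* K-SC *if, in addition, all geodesics are admissible.*

The K-SC condition is the lower curvature bound used by Savaré [17] to generate gradient flows. For $\mathsf K=1$ it is Alexandrov's nonnegative curvature, for which one has the structure theory of [1] and the Betti number bound of [5]. For $\mathsf K>1$ the monotonicity of comparison angles is lost, and the class contains Finsler spaces [15].

The closest earlier results are those of Han and Yin [6]. They develop a structure theory for semi-concave spaces which are also Busemann concave (see also [8]). That second assumption provides a measure contraction property, but it excludes every Riemannian manifold with a negative sectional curvature. Fujioka and Gu [4] study semi-concavity in spaces with extendable geodesics.

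We show that (1) alone suffices for a quantitative theory. The main step is a doubling estimate which uses no measure.

**Examples**

- ALEXANDROV SPACES: geodesic spaces of nonnegative curvature, and bounded ones with curvature bounded below, are K-SC [17].
- FINSLER MANIFOLDS: a closed reversible Finsler manifold is K-SC. The constant is controlled by lower bounds on the flag and tangent curvatures and by upper bounds on the uniform smoothness constant and the diameter [15, §4].
- RESCALINGS AND PRODUCTS preserve K. Thus the product of a circle with an arbitrarily small copy of a closed hyperbolic surface has a fixed K. So K and the diameter do not bound the curvature from below.
- A SPACE OF MIXED DIMENSION, in the spirit of [9]. Let $N$ be the norm on $\mathbb R^2$ whose unit ball is $[-1,1]^2$ with half-discs attached to the top and bottom sides. Then $N^2\in C^{1,1}$, and $N(a,b)=|a|$ for $|b|\le|a|$. Give $X=([-1,0]\times\{0\})\cup\{|b|\le a\le1\}$ the distance induced by $N$. Any two points are joined by a geodesic which is straight or has one corner, at the origin. There the velocity jumps vertically, whereas the gradient of $N^2(\cdot-y)$ is horizontal for all $y\in X$. Hence $X$ is weakly K-SC for some K, although $\mathcal H^2$ vanishes on a nonempty open subset.

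**Definition 2 (Two conditions on geodesics)** *The upper angle between geodesics with a common origin is the upper limit of their Euclidean comparison angles at that point. The* local angle condition (LAC) *of [17] requires that the three upper angles formed by any three such geodesics add up to at most $2\pi$. Geodesics are* locally unique *if each point has a neighborhood in which any two points are joined by only one geodesic.*

## Main results

The letter $C$ denotes constants depending only on $n$ and K.

**Theorem 3 (Structure of finite-dimensional spaces)** *Let $X$ be weakly K-SC, not a point, and of finite Hausdorff dimension $n$.*

**Dimension.** *The number $n$ is an integer and equals the topological dimension of $X$.*

**Covering estimate.** *For $0<\rho\le r$, every ball of radius $r$ is covered by $C(r/\rho)^n$ balls of radius $\rho$. In particular $X$ is proper and doubling, and $\mathcal H^n(B(x,r))\le Cr^n$.*

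**Charts.** *For $0<\rho\le r$, the set of $y\in B(x,r)$ such that $B(y,\rho)$ is not $C$-bi-Lipschitz to an open subset of $\mathbb R^n$ is covered by $C(r/\rho)^{n-1}$ balls of radius $\rho$.*

**Singular set.** *$X$ is a Lipschitz $n$-manifold outside a closed, countably $(n-1)$-rectifiable set $\Sigma$ with $\mathcal H^{n-1}(\Sigma\cap B(x,r))\le Cr^{n-1}$. At $\mathcal H^n$-a.e. point the tangent cone is unique and is an $n$-dimensional normed space.*

**Euclidean embedding.** *$X$ admits a $C$-bi-Lipschitz embedding into $\mathbb R^N$ with $N\le C$.*

The last assertion shows that these spaces have Markov type 2, with a constant depending on $n$ and K; compare [16, §5].

**Theorem 4 (Betti numbers)** *Let $X$ be K-SC, compact or not, of Hausdorff dimension at most $n$. Suppose that geodesics are locally unique or that (LAC) holds. Then $X$ is locally contractible and, for every field $\mathbb F$,*

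$$\sum_{p\ge0}\dim H_p(X;\mathbb F)\le C. \tag{2}$$

Smooth Finsler metrics have locally unique geodesics, so [15, §4] gives the following.

**Corollary 5** *The total Betti number of a closed connected reversible Finsler manifold is bounded in terms of its dimension, lower bounds on its flag and tangent curvatures, and upper bounds on its uniform smoothness constant and diameter.*

**Applications to metric-measure spaces.** The diffusion of [17, Theorem 8] requires a reference measure with a lower Ricci bound, and its linearity is stated for non-branching spaces. In finite dimension a linear diffusion exists without either assumption.

**Theorem 6 (Hausdorff measure and diffusion kernels)** *Let $X$ be K-SC with (LAC), of Hausdorff dimension $n\in[1,\infty)$, and let $\mathfrak m=\mathcal H^n$. Then $X$ is non-branching and*

$$0<\mathfrak m(B(x,r))\le s^{-\mathsf Kn}\,\mathfrak m(B(x,sr))<\infty\qquad(0<s<1). \tag{3}$$

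*A weak $(1,1)$-Poincaré inequality holds, $X\setminus\Sigma$ is dense, and the tangent cone is Euclidean at $\mathfrak m$-a.e. point. The Cheeger energy is quadratic, and its semigroup has a kernel with*

$$\frac{e^{-C|xy|^2/t}}{C\,\mathfrak m(B(x,\sqrt t))}\le p_t(x,y)\le\frac{C\,e^{-|xy|^2/(Ct)}}{\mathfrak m(B(x,\sqrt t))}. \tag{4}$$

**Stability.** The weak form of the condition passes to limits.

**Theorem 7** *The pointed weakly K-SC spaces of Hausdorff dimension at most $n$ form a compact class for pointed Gromov–Hausdorff convergence.*

**Remark 8** The last example shows that $X\setminus\Sigma$ need not be dense in Theorem 3. We do not know whether (2) holds for all weakly K-SC spaces of dimension at most $n$. The assertions under (LAC) use the generation theorem of [17]; the others do not.

## Almost affine coordinates

From now on $X$ is weakly K-SC and $n$ is an integer with $\dim_{\mathcal H}X<n+1$. A *segment* is an admissible geodesic parametrized by arclength. Subarcs and reversals of segments are segments. A set is *$r$-separated* if its distinct points are at distance at least $r$. The *excess* of a triple is

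$$E(p,x,q)=|px|+|xq|-|pq|\ge0 .$$

**Lemma 9** *Let $\sigma:[0,\ell]\to X$ be a segment, and suppose that $h(t)=|y\,\sigma(t)|\ge R>0$ on $[0,\ell]$. Then $h(t)-\mathsf Kt^2/(2R)$ is concave. In particular*

$$\frac{h(t)-h(0)}t\ge\frac{h(\ell)-h(0)}\ell-\frac{\mathsf K\ell}{2R}\qquad(0<t\le\ell). \tag{5}$$

*Proof.* At an interior point $t_0$, (1) gives $h^2(t)\le h^2(t_0)+a(t-t_0)+\mathsf K(t-t_0)^2$ for some $a$. Insert this into $h(t)\le (h^2(t)+h^2(t_0))/(2h(t_0))$. It follows that $h(t)-\mathsf Kt^2/(2R)$ has an affine majorant touching it at $t_0$. ∎

A Lipschitz function $f$ is *$\delta$-affine* on an open set $U$ if $(f\circ\sigma)'$ has essential oscillation at most $\delta$ for every segment $\sigma$ in $U$. The next lemma takes the place of an angle condition. The weak quadruple comparison plays a similar role in [6].

**Lemma 10** *Let $0<\delta<1$ and $\varepsilon=(\delta/20\mathsf K)^4$. Suppose that $L=\min(|px|,|qx|)>0$ and $E(p,x,q)\le\varepsilon L$. Then $\mathsf d_p+\mathsf d_q$ is $\delta$-Lipschitz along segments in $B(x,\varepsilon L)$, and $\mathsf d_p$ is $\delta$-affine on that ball.*

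*Proof.* Fix $y\in B(x,\varepsilon L)$, so that $E(p,y,q)\le3\varepsilon L$. Let $p_t$ and $q_t$ be segments from $y$ to $p$ and to $q$. For $\ell=\sqrt\varepsilon L$ we have

$$|qp_\ell|\ge|pq|-|pp_\ell|\ge|qy|+\ell-3\varepsilon L.$$

By (5) with $R=L/2$, we get $|qp_t|\ge|qy|+(1-4\mathsf K\sqrt\varepsilon)t$ for $t\le\ell$. Since $|p_tq_t|\ge|qp_t|-|qy|+t$,

$$E(p_t,y,q_t)\le4\mathsf K\sqrt\varepsilon\,t\qquad(0<t\le\ell). \tag{6}$$

Now let $y=\sigma(0)$ be an interior point of a segment. For small $h>0$ put $t=\varepsilon^{-1/4}h\ge2h$ and $u(s)=E(p_t,\sigma(s),q_t)$. Lemma 9 with $R=t/2$ gives

$$u(h)+u(-h)\le2u(0)+4\mathsf Kh^2/t.$$

Because $u\ge0$, (6) yields $u(\pm h)-u(0)\le8\mathsf K\varepsilon^{1/4}h$.

Put $e=\mathsf d_p+\mathsf d_q$. The triangle inequality through $p_t$ and $q_t$ gives $e(\sigma(\pm h))-e(y)\le u(\pm h)-u(0)$. Hence $|(e\circ\sigma)'|\le8\mathsf K\varepsilon^{1/4}$ a.e. on every segment in the ball.

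Such a segment has length at most $2\varepsilon L$. By Lemma 9, neither $(\mathsf d_p\circ\sigma)'$ nor $(\mathsf d_q\circ\sigma)'$ can increase by more than $4\mathsf K\varepsilon$ along it. The bound on their sum then shows that each has oscillation at most $4\mathsf K\varepsilon+16\mathsf K\varepsilon^{1/4}\le\delta$. ∎

We fix

$$\delta_k=1000^{\,k-n-1}\,4^{-n-2}\quad(0\le k\le n+1),\qquad\varepsilon=(\delta_0/20\mathsf K)^4 .$$

The following is a triangular form of the strainers of [1]. Non-symmetric strainers appear in [3, 6].

**Definition 11 (Frames)** *A* $k$-frame *on an open set $U$ is a map $F=(f_1,\dots,f_k):U\to\mathbb R^k$ with the following properties.*

1. *Each $f_i$ is $1$-Lipschitz and $\delta_k$-affine.*
2. *For each $y\in U$, each $j\le k$ and each sign, there is a nonconstant segment $\sigma$ in $U$ starting at $y$ such that, almost everywhere, $\pm(f_j\circ\sigma)'\ge1-\delta_k$ and $|(f_i\circ\sigma)'|\le\delta_k$ for all $i<j$.*

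Frames restrict to open subsets, and $X$ carries the empty $0$-frame. We use the maximum norm on $\mathbb R^k$.

**Lemma 12** *A $k$-frame is an open map. Consequently no ball carries an $(n+1)$-frame.*

*Proof.* Let the closed ball of radius $r$ about $y$ lie in $U$. Put $\kappa=4^{-k}/2$ and $G=\sum_j4^{-j}|f_j-a_j|$, where $a\in\mathbb R^k$ satisfies $G(y)<\kappa r$. Ekeland's principle on the closed ball gives $y'\in B(y,r)$ such that $G(w)\ge G(y')-\kappa|wy'|$ for $w$ near $y'$.

Suppose that $f_j(y')\ne a_j$ for some $j$. Along the segment of Definition 11 with the appropriate sign, $G$ initially decreases at a rate at least

$$4^{-j}(1-\delta_k)-\tfrac13\delta_k-\tfrac134^{-j}>\kappa,$$

because $\delta_k\le4^{-k-1}$. This is impossible, so $F(y')=a$. Finally, a Lipschitz open map to $\mathbb R^{n+1}$ would force $\dim_{\mathcal H}X\ge n+1$. ∎

**Lemma 13 (Adding a coordinate)** *Let $k\le n$, $L=\min(|px|,|qx|)>0$ and $E(p,x,q)\le\varepsilon L$. Let $F$ be a $k$-frame on $B(x,3\max(|px|,|qx|))$ with*

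$$\|F(p)-F(x)\|\le100\delta_k|px|,\qquad\|F(q)-F(x)\|\le100\delta_k|qx|.$$

*Then $(F,\mathsf d_p)$ is a $(k+1)$-frame on $B(x,\varepsilon L)$.*

*Proof.* By Lemma 10, $\mathsf d_p$ is $\delta_0$-affine on this ball. For $y$ in the ball, segments from $y$ to $p$ and to $q$ lie in the domain of $F$. On either segment the mean slope of $f_i$ is at most $(100\delta_k+\varepsilon)/(1-\varepsilon)\le200\delta_k$ in absolute value. Hence $|(f_i\circ\sigma)'|\le201\delta_k\le\delta_{k+1}$ a.e.

Along the first segment $\mathsf d_p$ has derivative $-1$. Along an initial part of the second it has derivative at least $1-\delta_0$, by Lemma 10. ∎

## The doubling property

A large separated set produces, at a smaller scale, another large separated set near which there is one more coordinate. This can happen at most $n$ times.

**Proposition 14** *There are constants $N_k=N_k(n,\mathsf K)$, $0\le k\le n+1$, with the following property. If $B(x,200r)$ carries a $k$-frame, then every $r$-separated subset of $B(x,10r)$ has at most $N_k$ points. In particular $X$ is doubling with constant $N_0$, hence proper.*

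*Proof.* We use downward induction on $k$. For $k=n+1$ the statement is vacuous, and we take $N_{n+1}=1$.

Let $F$ be a $k$-frame on $B(x,200r)$. Split the separated set into at most $(20/\delta_k+1)^k$ classes, on each of which every $f_i$ varies by at most $\delta_kr$. It suffices to bound the size of a class $S$ containing two distinct points $p,q$.

*Step 1: a fan of segments.* Let $z$ be the midpoint of a segment from $p$ to $q$. The slopes of the $f_i$ on this segment are at most $2\delta_k$ in absolute value. By Lemma 13, $B(z,\varepsilon r/2)$ carries a $(k+1)$-frame.

Let $S'=\{y\in S:|zy|\ge r/2\}$, which omits at most one point of $S$. For $y\in S'$ choose a segment $\sigma_y$ from $z$ to $y$. Its length is at most $30r$, and $\|F(y)-F(z)\|\le21\delta_kr$. Thus the slopes of the $f_i$ on $\sigma_y$ are at most $43\delta_k$ in absolute value.

Stop $\sigma_y$ at time $|zy|-r/4$ and keep it constant afterwards. The final points of the stopped curves are $r/2$-separated.

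*Step 2: frames along the fan.* Put $\rho=\varepsilon^2r/800$. We claim that $B(w,200\rho)$ carries a $(k+1)$-frame for every point $w$ of a stopped curve $\sigma_y$.

If $|zw|\le\varepsilon r/4$, this ball lies in $B(z,\varepsilon r/2)$. Otherwise $E(z,w,y)=0$ and $\min(|zw|,|wy|)\ge\varepsilon r/4$. Since $B(w,90r)\subset B(x,200r)$, Lemma 13 gives a frame on $B(w,\varepsilon^2r/4)$. This proves the claim. By induction, $B(w,10\rho)$ contains at most $N_{k+1}$ points of any $\rho$-separated set.

*Step 3: counting.* Let $M_j$ be the largest size of a $\rho$-separated subset of $A_j=\{\sigma_y(j\rho):y\in S'\}$. Then $M_0=1$. The balls of radius $2\rho$ about such a largest subset cover $A_{j+1}$, so $M_{j+1}\le N_{k+1}M_j$. For $j\ge30r/\rho$ we have $M_j=\#S'$. Therefore

$$\#S\le1+N_{k+1}^{\lceil24000/\varepsilon^2\rceil}.\qquad∎$$

The next lemma is a form of Gromov's lemma on critical points [5]. For its second part, compare [11].

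**Lemma 15 (Almost straight triples)** *For $0<\eta<1$ there are integers $m,m'$, depending only on $\eta,n,\mathsf K$, with the following properties.*

*(a) If $x,y_1,\dots,y_m$ satisfy $0<|xy_{j+1}|\le\frac\eta{4\mathsf K}|xy_j|$ for all $j<m$, then $E(x,y_j,y_i)\le\eta|xy_j|$ for some $i<j$.*

*(b) Every set of $m'$ points contains distinct $p,x,q$ with $E(p,x,q)\le\eta\min(|px|,|xq|)$.*

*Proof.* (a) Put $t=|xy_m|$, and let $w_j$ be at distance $t$ from $x$ on a segment from $x$ to $y_j$. If $m$ is large, doubling gives $i<j$ with $|w_iw_j|\le\eta t/2$. Then $|y_iw_j|-|y_ix|\le-(1-\eta/2)t$. Apply (5) on the segment to $y_j$, with $R=|xy_i|/2$:

$$\frac{|y_iy_j|-|y_ix|}{|xy_j|}\le-1+\frac\eta2+\mathsf K\frac{|xy_j|}{|xy_i|}\le-1+\eta .$$

This is the assertion. Note also that $|y_iy_j|\ge3|xy_j|$.

(b) Let $S_0$ be the given set and $\theta=\eta/4\mathsf K$. Given $S_{j-1}$ of diameter $D_j>0$, split it into boundedly many sets of diameter at most $\theta D_j/3$, and let $S_j$ be the largest. Some $y_j\in S_{j-1}$ is at distance at least $D_j/3$ from $S_j$. If $m'$ is large this can be done $m$ times. Then (a) applies to any $x\in S_m$. ∎

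## Covering estimates and charts

Let $\operatorname{cov}(A,\rho)$ be the least number of balls of radius $\rho$ which cover $A$. For $0\le k\le n$ put

$$\Sigma_k(\rho)=\{y:\ B(y,\rho)\text{ carries no }(k+1)\text{-frame}\},\qquad\Sigma_k=\bigcap_{\rho>0}\Sigma_k(\rho).$$

The sets $\Sigma_k(\rho)$ increase with $\rho$, each $\Sigma_k$ is closed, and $\Sigma_n(\rho)=X$. For Alexandrov spaces, estimates of the following type are due to Li and Naber [12]. Counting points in the fibers of a strainer map goes back to [1]; see also [13].

**Proposition 16** *For $0\le k\le n$ and $0<\rho\le r$,*

$$\operatorname{cov}\big(\Sigma_k(\rho)\cap B(x,r),\rho\big)\le C(r/\rho)^k. \tag{7}$$

*Proof.* Suppose first that $B(x,7r)$ carries a $k$-frame. We claim that, for every $\rho>0$,

$$\operatorname{cov}\big(\Sigma_k(\rho)\cap B(x,r),\rho\big)\le C(1+r/\rho)^k. \tag{8}$$

Take a maximal $(\rho/\varepsilon)$-separated subset of $\Sigma_k(\rho)\cap B(x,r)$. Split it into at most $(1+2r/(\delta_k\rho))^k$ classes on which every $f_i$ varies by at most $\delta_k\rho$. Each class has fewer than $m'$ points, where $m'$ is given by Lemma 15(b) with $\eta=\varepsilon$. Indeed, otherwise Lemma 13 would give a $(k+1)$-frame on a ball of radius $\rho$ about one of its points. Doubling now gives (8).

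For $k=0$ this proves (7). For $k\ge1$ we use induction. Let $r_j=2^{-j}r$, and let $J$ be the largest index with $r_J\ge\rho$. Split $B(x,r)$ into its intersection with $\Sigma_{k-1}(r_J)$ and the sets

$$A_0=B(x,r)\setminus\Sigma_{k-1}(r_0),\qquad A_j=B(x,r)\cap\Sigma_{k-1}(r_{j-1})\setminus\Sigma_{k-1}(r_j)\quad(1\le j\le J).$$

By induction and doubling, the first piece is covered by $C(r/\rho)^{k-1}$ balls of radius $\rho$. Likewise $A_j$ is covered by $C2^{j(k-1)}$ balls of radius $r_j/7$ centered in $A_j$. Estimate (8) applies to each of these balls. Their total contribution is at most

$$C\sum_{j=0}^J2^{j(k-1)}(r_j/\rho)^k\le C(r/\rho)^k.\qquad∎$$

**Proof of Theorem 3, except for the embedding.** Let $n$ be the integer part of $\dim_{\mathcal H}X$. The case $k=n$ of (7) is the covering estimate, and it implies $\dim_{\mathcal H}X=n$. Since $X$ contains a nonconstant geodesic, $n\ge1$.

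Suppose that $B(y,5\rho)$ carries an $n$-frame $F$. If distinct $p,q\in B(y,\rho)$ satisfied $\|F(p)-F(q)\|\le\delta_n|pq|$, then Lemma 13 would give an $(n+1)$-frame near the midpoint of a segment joining them. So $F$ is $C$-bi-Lipschitz on $B(y,\rho)$, and its image is open by Lemma 12. The assertion on charts follows from (7) for $\Sigma_{n-1}(5\rho)$ and doubling.

Put $\Sigma=\Sigma_0\cup\dots\cup\Sigma_{n-1}$. The measure bound follows from (7), and $X\setminus\Sigma$ is a Lipschitz $n$-manifold. It is nonempty because $\dim_{\mathcal H}\Sigma\le n-1$. Thus $\mathcal H^n(X)>0$ and the topological dimension is at least $n$. It cannot exceed the Hausdorff dimension.

For rectifiability, let $k$ be the least index for which a given point of $\Sigma$ lies in $\Sigma_k$. Some ball $U$ about that point carries a $k$-frame $F$. Put $A=\Sigma_k\cap U$. We claim that each $y\in A$ satisfies

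$$\|F(y')-F(y)\|>\delta_k|yy'|\quad\text{for all }y'\in A\setminus\{y\}\text{ close enough to }y.$$

Otherwise, apply Lemma 15(a) with $\eta=\varepsilon$ to a rapidly converging sequence of counterexamples. We get $y_i,y_j\in A$ with $E(y,y_j,y_i)\le\varepsilon|yy_j|$ and $\|F(y_i)-F(y_j)\|\le2\delta_k|y_iy_j|$. Lemma 13 then contradicts $y_j\in\Sigma_k$. By the claim, $A$ is a countable union of sets on which $F$ is bi-Lipschitz.

Finally, let $G$ be the inverse of a chart. By Kirchheim's theorem [10], for a.e. $a$ there is a seminorm with

$$\mathsf d(G(b),G(c))=\|b-c\|_a+o(|b-a|+|c-a|). \tag{9}$$

It is a norm because $G$ is bi-Lipschitz. This identifies the tangent cone at $G(a)$. ∎

**Proof of Theorem 7.** Proposition 14 and Gromov's criterion give precompactness. Limits of admissible geodesics are admissible, so limit spaces are weakly K-SC. The case $k=n$ of (7) passes to the limit and bounds the dimension by $n$. ∎

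## The Euclidean embedding

That Lemma 15(b) implies a Euclidean embedding is a theorem of Zolotov [19]. We include a proof for completeness.

Call a set *$\alpha$-bent* if $E(p,x,q)>\alpha\min(|px|,|xq|)$ for all distinct $p,x,q$ in it. For some $2\le m\le C$, no $m$-point subset of $X$ is $\frac14$-bent. Put $\alpha_j=\frac12-\frac j{4m}$ and $c=\frac1{100m}$.

We prove the following by induction on $j=2,\dots,m$: a finite set $Y\subset X$ with no $\alpha_j$-bent subset of $j$ points embeds with dimension and distortion at most $C$. The case $j=m$ and a diagonal argument then complete Theorem 3. For $j=2$ the set has at most one point. Let $j\ge3$.

*Local embeddings.* Let $\rho(y)$ be the largest $s$ such that $y$ belongs to an $s$-separated, $\alpha_{j-1}$-bent set $\{y,y_1,\dots,y_{j-2}\}\subset Y$ of $j-1$ points. Put $\rho(y)=0$ if there is no such set.

Suppose $\rho(y)>0$ and fix a set attaining it. Replacing $y$ by a point of $B(y,c\rho(y))$ leaves this set $\alpha_j$-bent. Let $a,b\in Y$ be distinct points of that ball. The set $\{a,b,y_1,\dots,y_{j-2}\}$ is not $\alpha_j$-bent, so some triple $\{a,b,y_i\}$ violates the condition. Its middle point cannot be $y_i$, hence $|\mathsf d_{y_i}(a)-\mathsf d_{y_i}(b)|\ge|ab|/2$. Thus the $1$-Lipschitz map

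$$\varphi_y=\big(\mathsf d_{y_i}-\mathsf d_{y_i}(y)\big)_i$$

is $2$-bi-Lipschitz on $Y\cap B(y,c\rho(y))$.

*Distant pairs.* Go through $Y$ in order of increasing $\rho$, and keep $y$ if its distance from every point already kept exceeds $\rho(y)$. Let $Y'$ be the resulting set and $h=\operatorname{dist}(\cdot,Y')$. Then $h\le\rho$, and distinct points of $Y'$ satisfy $|yy'|>\max(\rho(y),\rho(y'))$. By considering a closest pair, we see that $Y'$ has no $\alpha_{j-1}$-bent subset of $j-1$ points.

Induction and McShane's extension give an $L$-Lipschitz map $\Psi$ on $Y$, with $L\le C$, which does not decrease distances on $Y'$. Put $\Lambda=4(L+1)$ and consider $a,b\in Y$ with $h(a)\ge h(b)$.

- If $|ab|\ge\Lambda h(a)$, then $\|\Psi(a)-\Psi(b)\|\ge|ab|/2$.
- If $|ab|<\Lambda h(a)$ and $h(b)\le h(a)/2$, then $h(a)-h(b)\ge|ab|/(2\Lambda)$.

*Remaining pairs.* By a greedy choice in order of decreasing $h$, find $W\subset Y\setminus Y'$ such that the balls $B(w,ch(w)/8)$ cover $Y\setminus Y'$, and $|ww'|\ge\frac c8\max(h(w),h(w'))$ for distinct $w,w'\in W$.

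Say that $w,w'$ conflict if $\frac14\le h(w)/h(w')\le4$ and $|ww'|\le4\Lambda\max(h(w),h(w'))$. By doubling, $W$ can be colored with at most $C$ colors so that conflicting points have different colors. Define

$$\chi_w=\min\Big\{1,\Big(2-\frac{2\mathsf d_w}{ch(w)}\Big)^+\Big\},\qquad\Phi_w=\Big(\chi_w\varphi_w,\ \big(\tfrac14ch(w)-\mathsf d_w\big)^+\Big).$$

Each $\Phi_w$ is $3$-Lipschitz and vanishes outside $B(w,ch(w))$. These balls are disjoint within a color, so the sum of the $\Phi_w$ over a color is $6$-Lipschitz.

Let $|ab|<\Lambda h(a)$ and $h(a)/2<h(b)\le h(a)$. Choose $w$ with $|wa|<ch(w)/8$. No other term of the same color is nonzero at $a$ or $b$, since it would conflict with $w$. If $|wb|<ch(w)/2$, the first component of $\Phi_w$ separates $a$ and $b$ by at least $|ab|/2$. Otherwise the second separates them by at least $ch(w)/8\ge c|ab|/(16\Lambda)$. So $\Psi$, $h$ and the color sums together form the required embedding. ∎

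## Betti numbers

Here and in the next section $X$ is K-SC. Under (LAC) we use [17, Theorem 7] in the following form.

**(S)** *Let $\phi:X\to\mathbb R$ be continuous, $\lambda$-convex along geodesics, and bounded below by $-a(1+\mathsf d_x^2)$ for some $a$ and $x$. There is a continuous semigroup of $e^{-\lambda t}$-Lipschitz maps $S_t$ whose trajectories $u_t$ satisfy*

$$\frac d{dt}\frac12|u_tv|^2+\frac\lambda2|u_tv|^2\le\phi(v)-\phi(u_t)\quad\text{for all }v\in X\text{ and a.e. }t. \tag{10}$$

*For every $t\ge0$ their right speed is the descending slope $|\partial\phi|(u_t)$, and $\frac d{dt_+}\phi(u_t)=-|\partial\phi|^2(u_t)$.*

The solvability hypothesis of [17] holds because $X$ is proper.

Put $A=10^4\mathsf K$. Call a scale $s>0$ *regular at $x$* if for every $y$ with $s/2\le|xy|\le4s$ there is $z$ with $|xz|\ge As$ and $E(x,y,z)\le s/100$.

**Lemma 17** *At each point, at most $M=M(n,\mathsf K)$ of the scales $2^j$, $j\in\mathbb Z$, are irregular.*

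*Proof.* Let $m$ be given by Lemma 15(a) with $\eta=1/400$. If there are too many irregular scales at $x$, we can choose $m$ of them with $s_{j+1}\le10^{-5}s_j/\mathsf K$. Let $y_j$ witness the irregularity of $s_j$. Lemma 15(a) gives $i<j$ with $E(x,y_j,y_i)\le s_j/100$. Since $|xy_i|\ge As_j$, this contradicts the choice of $y_j$. ∎

**Lemma 18** *Assume the hypotheses of Theorem 4. If $s$ is regular at $x$, then the inclusion $B(x,2s)\to B(x,3s)$ is homotopic to a map into $B(x,s)$.*

*Proof.* We may assume that the compact set $Q=\{s/2\le\mathsf d_x\le3s\}$ is nonempty. Define

$$g(y)=\sup_{|xz|\ge As}\frac{|xz|^2-|yz|^2}{2|xz|}.$$

This function is locally Lipschitz, and by (1) it is $\lambda$-convex along all geodesics with $\lambda=-\mathsf K/(As)$. The quotient equals $D-D^2/(2|xz|)$, where $D=|xz|-|yz|$. Hence $g$ is quadratically bounded below, and

$$g(x)=0,\qquad g\le\mathsf d_x\ \text{ on }X,\qquad g\ge\mathsf d_x-s/50\ \text{ on }Q. \tag{11}$$

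If $\sigma$ is a segment from $y\in Q$ to $x$, then convexity and (11) give

$$g(\sigma(t))\le g(y)-0.9\,t. \tag{12}$$

We claim that there is a homotopy $H_\theta:X\to X$ from the identity to a map $T$ such that $g\circ H_\theta\le g$ everywhere and $g\circ T<g$ on $Q$.

Under (LAC), take the flow $S_\theta$ of $g$ for $0\le\theta\le1$. By (12) the slope is positive on $Q$, so the claim follows from (S).

Suppose instead that geodesics are locally unique. For $y\in Q$ choose $y'=\sigma(t)$ as in (12), with $t>0$ small. For $w$ in a small neighborhood $V$ of $y$, the segment $\sigma_w$ from $w$ to $y'$ is unique, has length in $[t/2,s]$, and satisfies $g(y')\le g(w)-0.8|wy'|$. By convexity, $g(\sigma_w(\tau))\le g(w)-\tau/2$. By uniqueness and properness, $\sigma_w$ depends continuously on $w$.

Choose a continuous $\chi:X\to[0,t/2]$ with compact support in $V$ and $\chi(y)>0$. Then $w\mapsto\sigma_w(\theta\chi(w))$, extended by the identity, is a homotopy which never raises $g$ above its initial value. Its final map strictly lowers $g$ on $\{\chi>0\}$ and fixes all other points. Finitely many sets $\{\chi>0\}$ cover $Q$. Performing the corresponding homotopies in succession proves the claim.

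By compactness, $g\circ T\le g-\kappa$ on $Q$ for some $\kappa>0$. Iterate the homotopy, starting at any $w\in B(x,2s)$. By (11) the resulting path never reaches $\{\mathsf d_x=3s\}$. Since $g>0$ on $Q$, some $T^j(w)$ with $j\le\lceil2s/\kappa\rceil$ lies in $B(x,s/2)$. From then on $g<s/2$, so the path stays in $B(x,s)$. ∎

**Proof of Theorem 4.** At any point $x$, all sufficiently small dyadic scales $s$ are regular. Concatenating the homotopies of Lemma 18 contracts $B(x,2s)$ to $x$ inside $B(x,3s)$. Thus $X$ is locally contractible. Having dimension at most $n$, it is an absolute neighborhood retract dominated by a complex of dimension at most $n$ [7]. So $H_p(X;\mathbb F)=0$ for $p>n$.

We now follow Gromov's scheme [5]. For dyadic $r$, let $\beta(x,r)\in[1,\infty]$ be the rank of

$$\bigoplus_{p\le n}H_p(B(x,r);\mathbb F)\longrightarrow\bigoplus_{p\le n}H_p(B(x,10r);\mathbb F).$$

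Homology has compact supports, so it suffices to bound $\beta$ uniformly. We use two operations.

*Compression.* Suppose that the scales $r/16,r/8,\dots,2r$ are all regular at some $y\in B(x,2r)$. Then $B(x,r)\subset B(y,4r)$ deforms into $B(y,r/16)$ inside $B(y,6r)\subset B(x,10r)$. Hence

$$\beta(x,r)\le\beta(y,r/16). \tag{13}$$

*Subdivision.* There are always $y\in B(x,r)$ and a dyadic $r'\le r/16$ such that

$$\beta(x,r)\le C\,\beta(y,r'). \tag{14}$$

To see this, put $\rho_j=16^{j-n-1}r$ for $0\le j\le n+1$. Cover $B(x,r)$ by $N\le C$ balls $B(y_i,\rho_0)$ centered in it. Let

$$U^j=\bigcup_iB(y_i,\rho_j),\qquad U^j_I=\bigcap_{i\in I}B(y_i,\rho_j),\qquad b=\max_{i,\ j\le n}\beta(y_i,\rho_j).$$

If $U^j_I\ne\emptyset$ and $i\in I$, then $U_I^j\subset B(y_i,\rho_j)\subset B(y_i,10\rho_j)\subset U_I^{j+1}$. So $H_q(U^j_I)\to H_q(U^{j+1}_I)$ has rank at most $b$ for $q\le n$.

The Mayer–Vietoris spectral sequence gives a natural filtration $0=F_{-1}\subset F_0\subset\dots\subset F_p=H_p(U^j)$. Its $k$-th quotient is a subquotient of $\bigoplus_{\#I=k+1}H_{p-k}(U^j_I)$. Thus, for $p\le n$, the inclusion $U^j\subset U^{j+1}$ maps a subspace of $F_k$ of codimension at most $2^Nb$ into $F_{k-1}$. A composition of $p+1$ such inclusions therefore has rank at most $(p+1)2^Nb$. Since $B(x,r)\subset U^0$ and $U^{n+1}\subset B(x,10r)$, this proves (14).

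*Iteration.* Starting from $(x_0,r_0)=(x,r)$, use (13) whenever it is available and (14) otherwise. This gives pairs $(x_i,r_i)$ with $r_{i+1}\le r_i/16$ and $|x_ix_{i+1}|<2r_i$. The centers converge to a point $x_\infty$ with $|x_ix_\infty|<3r_i$.

At a subdivision step we have $|x_ix_\infty|<r_i+3r_i/16<2r_i$. Compression was unavailable, so some dyadic scale in $[r_i/16,2r_i]$ is irregular at $x_\infty$. A scale belongs to at most two of these intervals. By Lemma 17 there are at most $2M$ subdivision steps.

For large $i$, the ball $B(x_i,r_i)\subset B(x_\infty,4r_i)$ contracts inside $B(x_\infty,6r_i)\subset B(x_i,10r_i)$, so $\beta(x_i,r_i)=1$. Hence $\beta(x,r)\le C^{2M}$. ∎

## The diffusion semigroup

We use one more fact [14, Theorem 4.2]. In a complete space, if (10) has a solution from every initial point, then every curve of maximal slope of $\phi$ is such a solution.

**Proof of Theorem 6.** *Measure contraction.* Let $S_t$ be the flow of the $(-\mathsf K)$-convex function $\phi=-\frac12\mathsf d_x^2$, whose slope is at most $\mathsf d_x$. Let $\mathsf x$ be a geodesic from $x$ and let $0<s<1$. The curve $c_t=\mathsf x_{se^t}$ has speed $|xc_t|$, and $\frac d{dt}\phi(c_t)=-|xc_t|^2$. Continued by the flow after it reaches $\mathsf x_1$, it is a curve of maximal slope. Hence

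$$S_{\log(1/s)}(\mathsf x_s)=\mathsf x_1,\qquad\operatorname{Lip}S_{\log(1/s)}\le s^{-\mathsf K}. \tag{15}$$

Applied to subarcs and their reversals, this shows that $X$ is non-branching. For every Borel set $Z$ it also gives

$$\mathfrak m\big(\{\mathsf x_1:\ \mathsf x_0=x,\ \mathsf x_s\in Z\}\big)\le s^{-\mathsf Kn}\,\mathfrak m(Z). \tag{16}$$

By Theorem 3, $\mathfrak m$ is nonzero and finite on balls, so (3) follows. Since $\mathfrak m(\Sigma)=0$, the set $X\setminus\Sigma$ is dense.

*Poincaré inequality.* Choose geodesics $\mathsf x^{y,z}$ from $y$ to $z$ in a Borel way, and let $B=B(x,r)$. Apply (16) from the endpoint $y$ if $s\ge\frac12$, and from $z$ otherwise. For every Borel $G\ge0$ this gives

$$\int_B\int_BG(\mathsf x^{y,z}_s)\,d\mathfrak m(y)\,d\mathfrak m(z)\le2^{\mathsf Kn}\,\mathfrak m(B)\int_{B(x,2r)}G\,d\mathfrak m .$$

If $G$ is an upper gradient of $f$, integration in $s$ yields

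$$\int_B|f-f_B|\,d\mathfrak m\le2^{\mathsf Kn+1}\,r\int_{B(x,2r)}G\,d\mathfrak m.$$

*Euclidean tangents.* Let the tangent cone at $x$ be a normed space $V$. Inequality (10) for $\phi$, the Lipschitz bounds on $S_t$ and the speed bound are all invariant under rescaling about $x$. By Arzelà–Ascoli and the integrated form of (10), the function $-\frac12\|\cdot\|^2$ has a flow on $V$ satisfying (10) with $\lambda=-\mathsf K$. The curves $e^tu$ have maximal slope, so they are its trajectories.

Let $[u,w]$ be the right derivative of $\frac12\|\cdot\|^2$ at $u$ in the direction $w$. Use (10) on the trajectory through $u$ with $v=u-\theta w$, divide by $\theta$, and let $\theta\downarrow0$. This gives

$$[w,u]\le-[u,-w]\le[u,w],$$

where the second inequality is convexity. Exchanging $u$ and $w$ shows that equality holds throughout. Thus $[u,\cdot]$ is sublinear and odd, hence linear, and $[\cdot,\cdot]$ is symmetric. So the norm is Euclidean.

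*Heat kernel.* Under doubling and the Poincaré inequality, Lipschitz functions are dense in the Sobolev space, and their minimal weak upper gradient equals their pointwise Lipschitz constant a.e. [2]. By (9) and Rademacher's theorem in charts, this constant is a.e. the dual norm of the differential. The norms are Euclidean, so the Cheeger energy is a strongly local regular Dirichlet form.

The Poincaré inequality and doubling show that its intrinsic distance lies between $\mathsf d$ and $C\mathsf d$, and that the $L^2$-Poincaré inequality holds. For such forms, doubling and the Poincaré inequality imply the two-sided estimate (4) [18]. ∎
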